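\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conv}{Convention}

\newcommand{\G}{\mathcal G}
\newcommand{\Cor}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\Ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Simpler Proof of Uniformity for the\\ DAG-Adaptation of the Onion Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Causal discovery algorithms are often tested on random linear models for a directed acyclic graph (DAG). The DAG-adaptation of the Onion (DaO) method of Andrews and Kummerfeld generates such models. Its main guarantee is that the resulting correlation matrix is uniform among those Markov to the DAG. The existing proof combines four lemmas, a change of variables, Schur's determinant formula, and a telescoping product.

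We give a short proof, valid for every DAG, that uses no determinant identities. Substituting a structural equation for the $i$th of $p$ variables shears one slice of the set of correlation matrices onto another while shrinking exactly $p-i$ coordinates. The distribution used by the DaO method can be read off from this count. The Markov matrices generally have zero volume, so the word ``uniform'' needs a definition. We state the one implicit in the original calculation, and we show on three vertices that surface area cannot be used in its place.
\end{abstract}

\noindent\textbf{Keywords:} DAG Models, Correlation Matrices, Onion Method, Uniform Sampling

\section{Introduction}

A simulation study is easier to interpret when the distribution of its models is understood. With this aim, \citet{ak2024} introduced the DAG-adaptation of the Onion (DaO) method, which turns a directed acyclic graph (DAG) $\G$ into a random correlation matrix. Their main result (their Theorem 5) says that this matrix is uniformly distributed over the correlation matrices Markov to $\G$. The method has since been used in comparisons of simulation designs \citep{herman2025, reisach2026}.

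In this paper, we derive that result from one substitution. Suppose that the $i$th of $p$ standardized variables is uncorrelated with its predecessors. Multiply it by $s$ and add a combination of its predecessors that restores unit variance. Each of its $p-i$ correlations with later variables is then multiplied by $s$ and shifted, so the volume available to the later correlations is multiplied by $s^{p-i}$. This factor is the density from which the DaO method draws.

\textbf{Paper Organization.} The rest of this section lists our contributions, describes earlier proofs, and explains what uniformity means here. Section~\ref{sec:background} fixes notation and recalls the DaO method. Section~\ref{sec:methods} contains the whole proof. Section~\ref{sec:evaluation} compares our statement with the original one and rules out other readings of it. Section~\ref{sec:discussion} closes with limitations and open questions.

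\subsection{Contributions}

\begin{enumerate}
\item We give an elementary, self-contained proof of the DaO uniformity theorem. It covers every DAG and every topological order, including orders that do not list the sources first.
\item We make the reference measure of the theorem explicit, in terms that do not mention the algorithm.
\item We show that the theorem would be false for surface area, and for any other reference measure that respects the symmetries of the DAG.
\end{enumerate}

\subsection{Previous Work}

\citet{gh2003, gh2009} introduced the Onion method for unconstrained correlation matrices, and \citet{lkj2009} rederived it using elliptical distributions. Both arguments track the density of a leading block as a power of its determinant.

\citet{ak2024} carry this argument over to DAGs, and theirs is the only proof of the DAG theorem that we know. They identify the support using a positive definiteness criterion of Ghosh and Henderson and three further lemmas, one of which is an induction over the entries of an inverse Cholesky factor. They then transform the density of each layer, apply Schur's formula, and telescope. We keep their parents-first coordinates, which are part of the definition of the method, but use none of these results.

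There are other routes in the unconstrained case. One computes the Jacobian of the Cholesky parametrization \citep{pw2015, cordoba2018, fz2020} or of a partial correlation parametrization \citep{joe2006}. Another starts from the Wishart density and the Bartlett decomposition \citep{wang2018, hansen2026}. For a complete DAG, the statement of our Lemma~\ref{lem:slice} is the known distribution of the rows of the Cholesky factor \citep[see][Section 3]{hansen2026}, and the general statement differs from it by an orthogonal transformation of each row. What we add is a direct proof, which needs no nonlinear Jacobian, no Wishart theory, and no separate rotation step. The idea of measuring the set of correlation matrices by its slices goes back at least to \citet{rm1994}, who treated three variables.

\subsection{Why Define Uniformity by Conditioning?}

Unless $\G$ is complete, the Markov matrices form a set of zero volume. A constant density on such a set means nothing until a reference measure is chosen, and conditioning on such a set requires saying which statistic is being set to zero \citep{cp1997}.

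\citet{ak2024} do not name a reference measure, but their calculation determines one. It uses the volume of the full set of correlation matrices and sets to zero the coordinates that describe the influence of non-parents. Definition~\ref{def:uniform} expresses this as follows: draw uniformly from the matrices in which non-parents explain almost no additional variance, and let the tolerance vanish. Section~\ref{sec:agreement} checks that this is the measure in their proof.

\section{Background}
\label{sec:background}

This section defines the sampled set, the target distribution, and the sampler.

\subsection{DAG Models}

Write $[i]=\{1,\dots,i\}$ and let $\Ball^d$ be the open unit ball of $\mathbb R^d$. A zero-dimensional space is a single point of volume one.

\begin{conv}
The DAG $\G$ has vertex set $[p]$, numbered so that the parents of $i$ satisfy $\pa(i)\subseteq[i-1]$. We put $k_i=|\pa(i)|$.
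\end{conv}

Let $\Cor$ be the set of $p\times p$ positive definite matrices $R=(\rho_{ij})$ with unit diagonal. The entries above the diagonal identify $\Cor$ with a bounded open subset of $\mathbb R^{p(p-1)/2}$, and volume refers to these coordinates. We write $R_i$ for the leading $i\times i$ block, so that:
\[
R_1=(1), \qquad R_i=\begin{bmatrix} R_{i-1} & r_i\\ r_i^\top & 1\end{bmatrix}.
\]
Let $X\sim N(0,R)$. The matrix $R$ is \emph{Markov to} $\G$ if, for each $i$, the conditional distribution of $X_i$ given $X_{[i-1]}$ depends only on $X_{\pa(i)}$. Let $\M\subseteq\Cor$ be the set of these matrices. The additional variance of $X_i$ explained by its non-parent predecessors is:
\[
\delta_i(R)=\Var(X_i\mid X_{\pa(i)})-\Var(X_i\mid X_{[i-1]}).
\]
For $\eps>0$, let $\M_\eps=\{R\in\Cor : \delta_i(R)\le\eps^2 \text{ for all } i\}$. This set contains a neighborhood of the identity matrix, so it has positive volume.

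\begin{definition}
\label{def:uniform}
A random matrix in $\M$ is \emph{uniform on} $\M$ if its distribution is the weak limit, as $\eps\to0$, of normalized volume on $\M_\eps$.
\end{definition}

\subsection{The DaO Method}

Let $P_i$ be the permutation matrix for which $P_i^\top X_{[i-1]}$ lists the parents of $i$ and then its other predecessors, each group in increasing order. When $R_{i-1}$ is positive definite, let $L_i$ be the lower triangular Cholesky factor of $P_i^\top R_{i-1}P_i$ and put $A_i=P_iL_i$. In other words,
\[
Y=A_i^{-1}X_{[i-1]}
\]
is the Gram--Schmidt orthonormalization of the predecessors of $i$, taken parents first. Thus $Y$ is standard normal, and its first $k_i$ coordinates have the same span as $X_{\pa(i)}$.

For $i=2,\dots,p$, the DaO method independently draws $u_i^*\in\Ball^{k_i}$ and appends a layer:
\begin{equation}
\label{eq:dao}
u_i^* \text{ has density} \propto (1-\|u\|^2)^{(p-i)/2},
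\qquad
r_i=A_i\begin{bmatrix}u_i^*\\ 0\end{bmatrix}.
\end{equation}
In the notation of \citet{ak2024}, $u_i^*\sim\mathit{mPII}_{k_i}(\gamma_{i-1})$ with $\gamma_{i-1}=(p-i+1)/2$. A source receives $r_i=0$. If the $m$ sources come first, as they assume, this reproduces their initialization $R_m=I$.

\section{Methods}
\label{sec:methods}

The plan is to run the recursion of Equation~\ref{eq:dao} without forcing any zeros:
\begin{equation}
\label{eq:coords}
r_i=A_iw_i,\qquad w_i=(u_i,v_i)\in\mathbb R^{k_i}\times\mathbb R^{i-1-k_i}.
\end{equation}
Lemma~\ref{lem:coords} shows that this gives coordinates on all of $\Cor$. Lemma~\ref{lem:slice} finds their distribution under normalized volume. Theorem~\ref{thm:main} then lets the $v_i$ tend to zero.

\subsection{Regression Coordinates}

\begin{lemma}
\label{lem:coords}
Equation~\ref{eq:coords} defines a continuous bijection $T:(w_2,\dots,w_p)\mapsto R$ from $\Ball^1\times\dots\times\Ball^{p-1}$ onto $\Cor$. Moreover, $\delta_i(R)=\|v_i\|^2$, and $R\in\M$ if and only if every $v_i$ is zero.
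\end{lemma}

\begin{proof}
Let $R_{i-1}$ be positive definite. If $\|w_i\|<1$ and $Z$ is a standard normal variable independent of $Y$, then
\begin{equation}
\label{eq:sem}
X_i=w_i^\top Y+\sqrt{1-\|w_i\|^2}\;Z
\end{equation}
has unit variance, has covariance $A_iw_i$ with $X_{[i-1]}=A_iY$, and lies outside the span of $X_{[i-1]}$. Hence $R_i$ is positive definite. Conversely, suppose that $R_i$ is positive definite, and put $w_i=A_i^{-1}r_i=\Cov(Y,X_i)$. The residual $X_i-w_i^\top Y$ is nonzero, is independent of $Y$, and has variance $1-\|w_i\|^2$. Hence $\|w_i\|<1$ and Equation~\ref{eq:sem} holds. Applying this to each layer gives the bijection, which is continuous because Cholesky factors are.

By Equation~\ref{eq:sem}, the variance of $X_i$ is $1-\|u_i\|^2$ given its parents and $1-\|u_i\|^2-\|v_i\|^2$ given all its predecessors. Its distribution given $Y$ depends only on the first $k_i$ coordinates of $Y$ exactly when $v_i=0$.
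\end{proof}

\subsection{Comparing Slices}

\begin{lemma}
\label{lem:slice}
If $R$ is drawn from normalized volume on $\Cor$, then $w_2,\dots,w_p$ are independent, and $w_i$ has density proportional to $(1-\|w_i\|^2)^{(p-i)/2}$ on $\Ball^{i-1}$.
\end{lemma}

\begin{proof}
Condition on $R_{i-1}$, which fixes the invertible matrix $A_i$. For $t\in\Ball^{i-1}$, let $F(t)$ be the slice of $\Cor$ with this leading block and with $r_i=A_it$. Its free coordinates are the entries of $r_{i+1},\dots,r_p$. By Fubini's theorem, the conditional density of $w_i$ at $t$ is proportional to $\vol F(t)$.

Put $s=\sqrt{1-\|t\|^2}$. For a matrix in $F(0)$, the variable $X_i$ is independent of $Y$. Keep all the other variables and substitute:
\[
X_i\;\longmapsto\; t^\top Y+sX_i.
\]
As in Equation~\ref{eq:sem}, the new variable has unit variance and gives $r_i=A_it$. The span of the $p$ variables is unchanged, so the new matrix is positive definite and lies in $F(t)$. This map from $F(0)$ to $F(t)$ is a bijection: its inverse replaces $X_i$ by the standardized residual $(X_i-t^\top Y)/s$.

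The only free coordinates that move are the $p-i$ correlations of $X_i$ with later variables:
\[
\rho_{ij}\;\longmapsto\; s\,\rho_{ij}+t^\top A_i^{-1}(\rho_{1j},\dots,\rho_{i-1,j})^\top \qquad (j>i).
\]
Each is multiplied by $s$ and shifted by a linear function of coordinates that do not move. Shears preserve volume, so:
\[
\vol F(t)=s^{p-i}\vol F(0).
\]
Thus $w_i$ has the stated density whatever the value of $R_{i-1}$. Since $R_{i-1}$ determines $w_2,\dots,w_{i-1}$, independence follows.
\end{proof}

\subsection{Uniformity of the DaO Method}

\begin{theorem}
\label{thm:main}
For every DAG $\G$ and every topological order, the possible outputs of the DaO method are exactly the correlation matrices Markov to $\G$, and the output is uniform on $\M$.
\end{theorem}

\begin{proof}
The output is $T\big((u_i^*,0)_i\big)$, so the first claim follows from Lemma~\ref{lem:coords}.

Draw $R$ from normalized volume on $\Cor$. By Lemma~\ref{lem:slice}, given $v=(v_2,\dots,v_p)$, the $u_i$ are independent with densities proportional to:
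\[
\big(1-\|v_i\|^2-\|u_i\|^2\big)^{(p-i)/2} \qquad\text{on}\qquad \|u_i\|^2<1-\|v_i\|^2.
\]
This is the distribution of $\sqrt{1-\|v_i\|^2}\,u_i^*$. By Lemma~\ref{lem:coords}, the event $R\in\M_\eps$ says only that $\|v_i\|\le\eps$ for all $i$. A draw from normalized volume on $\M_\eps$ can therefore be written as
\[
T\Big(\big(\sqrt{1-\|v_i\|^2}\;u_i^*,\;v_i\big)_i\Big),
\]
where $v$ is independent of the $u_i^*$ and every $\|v_i\|\le\eps$. Since $T$ is continuous, this converges to the DaO output $T\big((u_i^*,0)_i\big)$ as $\eps\to0$.
\end{proof}

\begin{remark}
The DaO method also returns a linear model, and Equation~\ref{eq:sem} is that model. The coefficients of $X_i$ on its predecessors are $w_i^\top A_i^{-1}$, and the error variance is $1-\|w_i\|^2$.
\end{remark}

\section{Evaluation of the Uniformity Statement}
\label{sec:evaluation}

This section shows that Theorem~\ref{thm:main} gives up nothing from the original result. It is not needed for the proof.

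\subsection{Comparison with the Original Statement}
\label{sec:agreement}

\citet{ak2024} divide the density of each draw by $|\det A_i|$ and multiply over the layers. Their conclusion is that the resulting function
\[
f(R)\;\propto\;\prod_{i=2}^p\frac{(1-\|u_i\|^2)^{(p-i)/2}}{|\det A_i|}
\]
is constant on $\M$. (Sources listed first contribute factors equal to one.) Put $J(u,v)=\prod_i|\det A_i|$. Then $f$ is the density of the DaO output with respect to $J(u,0)\,du$, so this is their reference measure.

The derivative of $T$ is block triangular with diagonal blocks $A_i$, so volume on $\Cor$ is $J(u,v)\,du\,dv$. By Lemma~\ref{lem:slice} and continuity, $J$ is everywhere a fixed multiple of $\prod_i(1-\|w_i\|^2)^{(p-i)/2}$. Setting $v=0$ shows that $f$ is constant, which is their conclusion in its original form. By Theorem~\ref{thm:main}, their reference measure, once normalized, is the limit in Definition~\ref{def:uniform}.

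\subsection{Alternative Reference Measures}

A reader might instead take ``uniform'' to refer to surface area on $\M$, or to Lebesgue measure on the correlations along the edges. The statement is false under both readings.

\begin{proposition}
\label{prop:fork}
Let $\G$ be $2\leftarrow1\rightarrow3$. The DaO output does not have constant density with respect to any measure on $\M$ that is invariant under exchanging variables $2$ and $3$. Surface area and $d\rho_{12}\,d\rho_{13}$ are two such measures.
\end{proposition}

\begin{proof}
Equation~\ref{eq:dao} gives $\rho_{12}=u_2^*$, $\rho_{13}=u_3^*$, and $\rho_{23}=\rho_{12}\rho_{13}$. On $(-1,1)$, the density of $\rho_{12}$ is proportional to $(1-\rho_{12}^2)^{1/2}$, while that of $\rho_{13}$ is constant. An invariant distribution would give them the same density. The exchange swaps the coordinates $\rho_{12}$ and $\rho_{13}$ and maps $\M$ onto itself, so it preserves both named measures.
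\end{proof}

In this example, $v_3=(\rho_{23}-\rho_{12}\rho_{13})/\sqrt{1-\rho_{12}^2}$. The set $\M_\eps$ is therefore thinner where $|\rho_{12}|$ is close to one, which accounts for the asymmetry.

\section{Discussion}
\label{sec:discussion}

The DaO method is the uniform distribution on all correlation matrices, conditioned on non-parent predecessors explaining no additional variance. Proving this takes only Gram--Schmidt orthonormalization, Fubini's theorem, and the invariance of volume under shears. The proof also explains the exponent in Equation~\ref{eq:dao}: each of the $p-i$ later variables contributes one factor of the error standard deviation of $X_i$.

\subsection{Limitations}

The reference measure depends on the topological order as well as on the DAG. By Proposition~\ref{prop:fork}, this dependence belongs to the DaO method itself, and no other proof could remove it. Claims that DaO simulations favor no Markov matrix over another should be read with this in mind.

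\subsection{Future Directions}

Two questions are left open here:
\begin{enumerate}
\item Is there a comparably simple sampler for normalized surface area on $\M$, for every DAG?
\item Does the slice argument extend to models with correlated errors or to stationary time series?
\end{enumerate}

\end{document}
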